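# A pointwise homotopy method for semi-infinite programming problems with one nonconcave index variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Homotopies that reduce a semi-infinite program to a fixed finite system of equations have relied on concavity of the constraint in the index variable. We remove this assumption when there is one index variable. For $x\in\Re^n$ we construct a semialgebraic system in $3n+11$ unknowns that evaluates the data at $n+2$ moving indices. Suppose that the data are $C^\infty$, the feasible set lies in a known ball, and a Slater point satisfies a normal cone condition that includes a constraint qualification. If the index set is a circle, then for almost every small perturbation of the data and the starting point, the zero curve is a regular compact arc. It ends at an exact Karush–Kuhn–Tucker (KKT) point of the perturbed problem, feasible for all indices. For a circle or an interval, this gives feasible points arbitrarily close to KKT points of the original problem. No semialgebraic system achieves this with $n$ moving indices, and none achieves it with two index variables.

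**Keywords** Semi-infinite programming · Nonconcave lower level problem · Homotopy method · Global convergence

## 1 Introduction

A semi-infinite programming (SIP) problem has finitely many variables $x\in\Re^n$ and one constraint $g(x,y)\le0$ for each $y$ in an infinite index set $\mathcal Y$. Uniform approximation, filter design and constraints that must hold at all times lead to such problems, often with a single index variable [4,10]. Near a nondegenerate solution only finitely many indices matter, and Newton's method applies to a small system of equations. The difficulty is to get there, because feasibility depends on the *global* maximum of the lower level function $g(x,\cdot)$.

Discretization and exchange methods use growing sets of indices, usually supplied by global lower level maximization; see [4,10] and, for recent work, [2,19]. Adaptive convexification [7] uses bounds on second derivatives and a growing subdivision of $\mathcal Y$. Parametric SIP theory [11,15] describes curves of stationary points, but to follow them one must notice every index that becomes active anywhere in $\mathcal Y$.

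If $g(x,\cdot)$ is concave, the lower level KKT conditions characterize its maximum, and a finite system suffices [17]. Liu [14] embedded this two-level system in the combined homotopy of Feng and Yu [6], a probability-one homotopy in the sense of [3]. The aim was global convergence without a discretization phase. The analysis assumes strict concavity of $g(x,\cdot)$ and a normal cone condition.

We ask whether concavity can be dropped while the method keeps its form: one fixed system of equations, which sees $g$ at finitely many moving indices. We call this a *pointwise homotopy*. Its equations cannot distinguish a local maximum from a global one, but a connected zero curve sometimes can. For a generic function $\varphi$ on $[0,1]$ that is least at both ends, the mountain climbing theorem [9] shows that the curve $\varphi(s)=\varphi(t)$ leads from $(0,1)$ to the global maximizer. This solves $\min\{x:\varphi(y)\le x\ \forall y\}$. We know of no earlier result of this kind for general SIP problems.

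For $C^\infty$ data satisfying the boundedness, Slater and normal cone assumptions (B1), (B2) below, we prove the following.

- If $\mathcal Y$ is a circle, one pointwise homotopy with $n+2$ index points ends at an exact KKT point for almost every small perturbation of the problem and the starting point (Theorem 3.1).
- If $\mathcal Y$ is a circle or an interval, this homotopy yields feasible points arbitrarily close to KKT points of the original problem. Its size does not depend on the accuracy (Corollary 3.1).
- Such a guarantee is impossible with two or more index variables (Theorem 4.1). It is also impossible with $n$ index points, even for linear problems (Theorem 4.2).

The homotopy uses no mesh, integral, Lipschitz constant or maximization oracle. The main idea is to stop following the feasible KKT curve. That curve is what remains of a family of locally defined curves after their infeasible parts are removed. We follow whole curves and infeasible parts alternately, which is possible because infeasibility has a local certificate. The resulting walk is turned into a zero curve by the tree traversal of reversible computation [12,13,16].

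The result is one of existence. The defining map has many pieces, the path passes through infeasible points, and we give no bound on its length.

Section 2 contains the assumptions and a general position lemma. Section 3 constructs the homotopy and proves convergence. Section 4 gives the two impossibility results.

## 2 Problem formulation and optimality conditions

We study
$$\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall\,y\in\mathcal Y, \tag{2.1}$$
with $f$ and $g$ of class $C^\infty$. Until Corollary 3.1, $\mathcal Y$ is the circle $\mathbb T=\Re/2\pi\mathbb Z$. Primes and superscripts $(\nu)$ on $g$ denote derivatives in $y$.

Let $X$ be the feasible set and $\mathcal Y_{\rm act}(x)=\{y:g(x,y)=0\}$. A *KKT point* is a point $x\in X$ with
$$\nabla f(x)+\sum_j u_j\nabla_xg(x,y_j)=0$$
for finitely many $y_j\in\mathcal Y_{\rm act}(x)$ and $u_j\ge0$. We fix a radius $R$ and assume:

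(B1) $X\subset\{\|x\|<R\}$, and there is $\bar a$ with $g(\bar a,y)<0$ for all $y$.

(B2) For every $x\in X$ with $\mathcal Y_{\rm act}(x)\ne\emptyset$,
$$0\notin\operatorname{conv}\big(\{x-\bar a\}\cup\{\nabla_xg(x,y):y\in\mathcal Y_{\rm act}(x)\}\big).$$

Assumption (B2) combines the extended Mangasarian–Fromovitz qualification with the requirement that no outward normal ray pass through $\bar a$. When active indices are unique, it follows from the regularity and normal cone assumptions of [14]. It is automatic when $g$ is convex in $x$, since all the listed vectors then have positive inner product with $x-\bar a$.

**Definition 2.1** A *pointwise homotopy with $k$ index points* is a system
$$H(w,\omega,J(w))=0$$
with one equation fewer than unknowns, together with a starting point $w^{(0)}(\omega)$, of the following form.

- The unknown $w$ contains $x$, indices $y_1,\dots,y_k$ and a parameter $\mu$, which equals $1$ at the start.
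- The vector $J(w)$ lists the derivatives, up to a fixed order, of $f$ at $x$ and of $g$ at the points $(x,y_j)$.
- The parameter $\omega$ is finite-dimensional.
- The map $H$ is $C^1$ on an open set. Both $H$ and $w^{(0)}$ are semialgebraic and independent of $f$ and $g$. Angles enter through their sines and cosines.

Let $\Gamma_\omega$ be the connected component of $w^{(0)}$ in the zero set restricted to $0\le\mu\le1$. The homotopy *ends at* $x^*$ if $\Gamma_\omega$ is a compact arc on which the Jacobian has full rank, this arc joins $w^{(0)}$ to its only point with $\mu=0$, and $x=x^*$ at that point.

The homotopy of [14] has this form. Semialgebraicity prevents an arbitrarily fine mesh from being hidden in $H$.

Our parameter is $\omega=(a,b,q_0,\dots,q_n)$, where $a,b\in\Re^n$ and the $q_i$ are trigonometric polynomials of degree at most $3(n+4)$. The starting value of $x$ is $a$, and the perturbed data are
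$$f_\omega=f+b^{\rm T}x,\qquad g_\omega=g+q_0(y)+\sum_{i=1}^nx_iq_i(y). \tag{2.2}$$
Put $\bar\omega=(\bar a,0,\dots,0)$.

**Lemma 2.1** *Suppose that* (B1) *and* (B2) *hold. For all $\omega$ near $\bar\omega$, the point $a$ is a Slater point for $g_\omega$ with $\|a\|<R$, and no point with $\|x\|=R$ is feasible for $g_\omega$. Moreover,* (B2) *holds for $g_\omega$ and $a$ at the feasible points of the ball.*

*Proof* The first two claims follow from compactness. If the third failed along a sequence $\omega\to\bar\omega$, Carathéodory's theorem would give vanishing convex combinations of $x-a$ and at most $n+1$ active gradients. A convergent subsequence would contradict (B2). □

For indices $y_1,\dots,y_k$, consider
$$\lambda_0(x-a)+\lambda_1\nabla f_\omega(x)+\sum_{j=1}^ku_j\nabla_xg_\omega(x,y_j)=0,\qquad \lambda_0+\lambda_1+\sum_{j=1}^ku_j=1. \tag{2.3}$$
The *basic functions* of $z=(x,\lambda,u,y)$ are
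$$\lambda_0,\quad\lambda_1,\quad R^2-\|x\|^2,\quad u_j,\quad g_\omega^{(\nu)}(x,y_j)\quad(0\le\nu\le4).$$
Put $K=n+2$ and fix angles $c_1,\dots,c_K$, no two of which differ by a multiple of $\pi/2$.

**Lemma 2.2** *For almost every $\omega$, the following hold for all $k\le n+4$.*

(a) *Let $E$ be a set of basic functions. Let $A\subset\mathbb T^k$ be defined by equations of the forms $y_i-y_j=\pi$ and $y_i=c_l+m\pi/2$, $m\in\mathbb Z$. On the set where $y\in A$ has distinct entries, the system* (2.3), *$E=0$ has full row rank at every solution. Its solution set has dimension $2k+1-|E|-\operatorname{codim}A$, and is empty if this number is negative.*

(b) *The tuples $(x,y_1,\dots,y_k)$ with distinct $y_j$ and $g_\omega(x,y_j)=g_\omega'(x,y_j)=0$ form a manifold of dimension $n-k$.*

*Proof* In (a), the equations that involve only the weights or only $\|x\|$ are independent at any solution, because not all weights vanish. These equations do not involve $\omega$.

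At fixed $x$ and distinct $y_j$, trigonometric Hermite interpolation shows that $\omega$ can prescribe independently the vectors $x-a$, $\nabla f_\omega(x)$, $\nabla_xg_\omega(x,y_j)$ and the numbers $g_\omega^{(\nu)}(x,y_j)$. Since some weight is nonzero, the remaining equations are submersive in $\omega$. Now apply the parametrized Sard theorem [3] to each of the finitely many systems. The proof of (b) is the same. □

## 3 Homotopy algorithm and its global convergence

Fix $\omega$ satisfying Lemmas 2.1 and 2.2. Until Theorem 3.1 we write $f,g$ for $f_\omega,g_\omega$, and feasibility refers to the perturbed problem.

A *configuration* is a solution of (2.3) with $k\le K$ distinct indices, called *tracked*. Each is declared to be one of two kinds:

- a *contact*, satisfying $g(x,y_j)=g'(x,y_j)=0$;
- a *witness*, satisfying $u_j=g'(x,y_j)=0$.

By Lemma 2.2, configurations with prescribed kinds form smooth curves. Their *guards* are $\lambda_0$, $\lambda_1$, $R^2-\|x\|^2$ and two functions for each tracked index. The guards of a contact are $-g''(x,y_j)$ and $u_j$. Those of a witness are $-g''(x,y_j)$ and $g(x,y_j)$.

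A *track* is a connected component of the part of such a curve where all guards are nonnegative. An *event* is the vanishing of a guard, an untracked index with $g=g'=0$, or an untracked index with $g'=g''=0$.

**Lemma 3.1**

(a) *At a configuration there is at most one event, and no index has $g'=g''=g'''=0$.*

(b) *There are finitely many tracks, each a compact arc or a circle. The guards are positive except at the ends of arcs. At each end exactly one guard vanishes, with nonzero derivative.*

(c) *A track has at most $n$ contacts. If it has $n$, then $x$ is constant on it.*

*Proof* (a) A configuration makes $2k$ basic functions vanish. An untracked index with $g'=0$ can be adjoined with weight zero, which adds two unknowns and two equations. Each event adds one further equation, and $g''=g'''=0$ adds two. By Lemma 2.2(a), two further equations are impossible.

(b) Nonnegative guards bound $x$ and the weights, so compactness can fail only if tracked indices collide. Between two points with $g'=0$ and $g''\le0$, endpoints included, $g'$ has at least three zeros counted with multiplicity. At a collision, therefore, $g'=g''=g'''=0$. Merging the colliding indices and adding their weights gives a configuration that contradicts (a). The remaining claims follow from Lemma 2.2(a).

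(c) This follows from Lemma 2.2(b). □

Call $y$ a *peak* if $g(x,y)>0$, $g'(x,y)=0$ and $g''(x,y)<0$. At a maximizer, $g''=0$ would force $g'''=0$. Hence, at a configuration, every maximizer of $g(x,\cdot)$ has $g''<0$, and $x$ is infeasible exactly when there is a peak.

A *branch* is a track without witnesses, taken up to the order of its contacts. A *gap* is the closure of a connected component of the infeasible part of a branch. The configuration $z^{(0)}$ with $x=a$, $\lambda=(1,0)$ and no tracked index is a feasible end of a branch.

**Lemma 3.2** *Consider the branches and gaps that are arcs. Apart from $z^{(0)}$ and the feasible branch ends with $\lambda_0=0$, their ends are matched in pairs by the following rules.*

(1) *An infeasible end of a branch is matched with the same point as an end of a gap.*

(2) *A feasible end of a branch with $u_j=0$ is matched with the configuration obtained by deleting $y_j$, which is an end of a gap.*

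*The alternating chain of branches and gaps that starts at $z^{(0)}$ is finite and ends at a KKT point.*

*Proof* Consider a feasible end of a branch. Its contacts are maximizers of $g(x,\cdot)$, so the vanishing guard is not $-g''$. By Lemma 2.1 it is not $R^2-\|x\|^2$. If it is $\lambda_1$, then (B2) excludes contacts, so the end is $z^{(0)}$. If it is $\lambda_0$, then $\lambda_1>0$ and $x$ is a KKT point.

Otherwise some $u_j$ vanishes. Deleting $y_j$ gives an interior point of a branch with one contact fewer. Along that branch the nondegenerate maximum at $y_j$ persists, and its height crosses zero transversally by Lemma 2.2(a). Every other zero of $g(x,\cdot)$ is a contact, since there is only one event, and contacts remain nondegenerate maxima of height zero. The branch is thus feasible on exactly one side of this point, which is therefore an end of a gap.

Conversely, let a feasible point of a branch be a limit of infeasible points of that branch. Then $g(x,\cdot)$ has an untracked zero, at which $g'=0$. By Lemma 3.1(a) this zero is unique and nondegenerate, and the point is interior to the branch. Adjoining the zero as a contact of weight zero gives an end of a branch. This inverts rule (2) and shows that there are finitely many gaps.

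A chain of finitely many arcs that starts at an unmatched end must finish at another unmatched end. □

A branch can be followed without knowing where it is feasible. To follow a gap, we carry witnesses along it.

Give $z$ exactly $K$ *slots* $(u_j,y_j)$. A slot that holds no tracked index is *parked*, meaning that $u_j=0$ and $y_j=c_j$. A *station* is an end of a track, with its indices placed in any of the slots. A witness is *loose* at a station if both of its own guards are positive. We use two operations, each leading from a station to a station.

(M) Follow a track to its other end and note which guard vanishes.

(S) Move the index of a parked slot or loose witness $j$ counterclockwise, keeping everything else fixed. Stop at the next untracked peak or at $c_j$, whichever comes first.

Repeating (S) lists the untracked peaks and finally parks the slot.

**Algorithm 3.1**

**Step 0** Start at $z^{(0)}$ with all slots parked.

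**Step 1** Follow the current branch to its other end and search for a peak. If there is one, go to Step 2. If there is none and $\lambda_0=0$, stop. Otherwise declare the contact of weight zero to be the witness $A$, and go to Step 3.

**Step 2** For each peak $A$ in turn and each other peak $C$, follow the track with witnesses $A,C$ and return. Choose the first $A$ for which none of these tracks is ended by a guard of $A$.

**Step 3** Follow the track whose only witness is $A$. If it is not ended by a guard of $A$, park $A$ and go to Step 1. Otherwise search for an untracked peak. If there is none, declare $A$ a contact and go to Step 1. If there is one, go to Step 4.

**Step 4** For each untracked peak $B$ in turn:

(a) Follow the track with witnesses $A,B$ to its other end.

(b) For each untracked peak $C$ there, follow the track with witnesses $A,B,C$ and return.

(c) If none of the tracks in (b) is ended by a guard of $A$, park $A$, rename $B$ as $A$, and go to Step 3. Otherwise return along the track in (a).

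**Lemma 3.3** *Algorithm 3.1 needs at most $K$ slots. It stops at a KKT point after finitely many operations.*

*Proof* We show that it follows the chain of Lemma 3.2. Step 1 traverses a branch and applies the matching rules.

Parametrize the next gap by $[0,1]$, starting at $0$. Each peak continues uniquely along the gap until its height or second derivative vanishes, or the gap ends. Call the resulting curve $A$ a *ridge*, and let $[l(A),r(A)]$ be its parameter interval. By Lemma 3.1 there are finitely many ridges, and their endpoints in $(0,1)$ are distinct. A track with several witnesses runs over the intersection of their intervals.

We claim that on each entry to Step 3 the algorithm is at $l(A)$, and
$$\text{no ridge } C \text{ has } l(C)\le l(A) \text{ and } r(C)>r(A). \tag{3.1}$$
At a feasible end of the gap only one ridge begins, so (3.1) holds. At an infeasible end, Step 2 chooses a ridge that starts at $0$ and has the greatest right endpoint, so (3.1) holds again.

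Step 3 moves to $r(A)$. If $r(A)=1$, it applies the appropriate matching rule.

If $r(A)<1$, the point is infeasible and $A$ is no longer a peak. Thus some ridge $B$ satisfies $l(B)<r(A)<r(B)$. By (3.1), every such ridge has $l(B)>l(A)$, so Step 4(a) leads to $l(B)$. A track in Step 4(b) is ended by a guard of $A$ exactly when
$$l(C)<l(B)\quad\text{and}\quad r(C)>r(A).$$
Consequently Step 4 accepts the ridge $B$ with the least left endpoint among those passing over $r(A)$. This ridge satisfies (3.1), and $A$ is loose at $l(B)$ and can be parked. Since $r(B)>r(A)$, the end of the gap is reached after finitely many steps.

Steps 1–3 use at most two slots besides the contacts. Step 4 uses three, but it occurs only when $x$ varies along the branch. By Lemma 3.1(c) there are then at most $n-1$ contacts. □

We next express the algorithm through regular systems of equations. Operation (S) needs care, because the moving index must pass tracked indices, where too many functions would vanish.

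For a station and a parked slot $j$, call the zeros of $g'''(x,y)\sin(y-c_j)$ *stops*. They divide the circle into *segments* of length at most $\pi$. A segment is *free* if it contains no tracked index. Define a graph $G$ with three kinds of edges:

- the tracks that are arcs, with any assignment of slots;
- *long edges*, along which $y_j$ crosses one segment;
- *short edges*, the pieces into which the zeros of $g'(x,\cdot)$ divide a second copy of each free segment.

The vertices are the values of $z$ at the ends of these edges. Add to the basic functions the *angular functions*
$$\sin(y_i-y_j)\ \ (i<j),\qquad\sin(y_j-c_j),\qquad\cos(y_j-c_j).$$
Each edge is defined by (2.3) and the vanishing of $2K$ basic or angular functions. The guards of a long edge are $g'''(x,y_j)$ and $\sin(y_j-c_j)$, with signs chosen to make them positive inside the edge. A short edge also has the guard $\pm g'(x,y_j)$. The *type* of an edge is its list of equations and signed guards.

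The *sign vector* of a vertex lists the signs of all basic and angular functions. It also includes the sign of the Jacobian determinant of (2.3) and the vanishing functions, taken in a fixed order. The *label* of a vertex consists of its sign vector and those at the other ends of its long edges.

**Lemma 3.4** *The graph $G$ is finite. At each vertex exactly $2K+1$ basic or angular functions vanish, and the Jacobian determinant is nonzero. A vertex has at most one edge of each type, and its label determines which types occur. Algorithm 3.1 is carried out by a finite automaton, independent of the data, that walks on $G$ and reads labels.*

*Proof* A station with $k$ tracked indices uses $2k+1$ basic equations, which is all that Lemma 2.2(a) allows. Placing slot $j$ at a stop or at an untracked zero of $g'$ adds two unknowns and two equations. No further equation can hold.

Apply this count first with the parked slots omitted. It shows that no other index differs from a parked one by a multiple of $\pi$. Then apply it with the parked slots included. This gives the assertions about vanishing functions and determinants. In particular, tracked indices are not stops, and all stops and untracked zeros of $g'$ are simple zeros. Hence $G$ is finite.

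A type prescribes one equation to release and the sign it takes, so it determines at most one edge at a vertex. The sign vector shows whether the vertex is a station and, if it is not, which slot is moving. It determines all incident edges except the short edges at stops. For those we must know whether a segment is free. A segment contains the tracked index $y_i$ exactly when $\sin(y_j-y_i)$ is negative at its first end and positive at its last. The label supplies these signs.

On a segment, $g'$ is strictly convex or strictly concave, so it has at most one zero with $g''\le0$. Thus every untracked peak lies in a free segment. Likewise, a station with a loose witness lies on the short edges of the station obtained by parking that witness.

Operation (S) is therefore performed by using short edges in free segments and long edges elsewhere. The algorithm needs to remember only its current instruction and the roles of the slots. □

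The equations $F=0$ of an edge have full rank along it. For a track this follows from Lemma 2.2. For the other edges, the equations of the station determine every unknown except $y_j$. Orient each edge by the sign of the determinant formed by $DF$ and its tangent. The sign vector at either end then tells whether a given direction of travel arrives there or departs.

A zero curve can be followed backwards, whereas the automaton may forget information. The next lemma removes this difference. Its two devices come from [12,13,16] and [1].

**Lemma 3.5** *There is a finite set $V$ of states, each specifying an edge type and a direction of travel. For each sign vector $s$ there is a partial injection $T_s$ from arriving states to departing states, and a set of halting arrivals outside its domain. These objects are independent of the data and have the following property.*

*The walk that leaves $z^{(0)}$ in a fixed state $v_0$ and applies $T_s$ at each vertex halts at a KKT point. It does not leave $z^{(0)}$ in state $v_0$ a second time.*

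*Proof* Let each state $q$ of the automaton specify the type of the edge it is about to follow. Form a directed graph on the pairs (vertex, $q$), with one arrow for each move. Every node has at most one outgoing arrow, and the final node of Algorithm 3.1 has none. The connected component of this final node is therefore a finite tree. It contains the initial node and no other halting node.

The label of a vertex determines the arrows at each node over it. Indeed, an incoming arrow is specified by a state whose edge type occurs at the vertex and which the automaton changes into the state of the node. Fix a cyclic order of these arrows for every label and state.

Now tour the tree, leaving each node along the arrow that follows the arrow of arrival in this order. The state of the tour is the automaton state of the current arrow, together with a bit that says whether the arrow is followed forwards or backwards. For each label the transition rule is injective. The tour passes along every arrow once in each direction before it repeats. Hence it reaches the halting node, where we stop it.

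It remains to read labels reversibly. On arrival at a vertex, retain the state of the tour and go out and back along each long edge, recording the sign vectors seen. Apply the rule of the tour. Then repeat the excursions, erasing each record when the same sign vector is seen again. A bounded counter identifies the stage.

Recording is injective, and so is erasing a record that equals the current sign vector. Finally, add the direction of travel to the state. At an arrival it is determined by the edge type and the sign vector, so injectivity is preserved. □

**Theorem 3.1** *For every $n\ge1$ and $r\ge1$ there is a pointwise homotopy of class $C^r$, with $n+2$ index points and $3n+11$ unknowns, that has the following property. Let $\mathcal Y=\mathbb T$, let $f,g$ be $C^\infty$, and suppose that* (B1) *and* (B2) *hold. Then, for almost every $\omega$ in a neighborhood of $\bar\omega$, the homotopy ends at a KKT point of the perturbed problem* (2.2).

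*The homotopy uses derivatives of $f$ up to order two and of $g$ up to order four. Its equations at $\mu=0$ have a nonsingular Jacobian at the end point.*

*Proof* Retain only those entries $v'=T_s(v)$ and halting arrivals that are used for some admissible data. The vector $z$ has $3n+6$ components. Add unknowns $t\in\Re$ and $\zeta=(\xi,\mu)\in\Re^3\times\Re$. Assign to the states distinct points $p_v=(\xi_v,\frac12)$, with no four of the $\xi_v$ coplanar.

*Edges.* Let $F_v$ be the $3n+5$ equations of the type of $v$, and let $\Phi_v$ be the product of its guards. Following the treatment of complementarity in [8], put $\alpha(t)=\max(0,-t)^{r+1}$. For $t<1$ and $\zeta$ near $p_v$, define
$$H=\big(F_v,\ \Phi_v-\alpha(t),\ \zeta-p_v\big). \tag{3.2}$$
Over the interior of an edge, the zero set has $t=-\Phi_v^{1/(r+1)}$. At each end it continues along $0\le t<1$ with $z$ fixed. The Jacobian has full rank for $t<0$ because $\alpha'\ne0$, and for $t\ge0$ by Lemma 3.4.

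*Transitions.* For a sign vector $s$, let $E_s$ consist of (2.3) and the $2K+1$ functions that vanish in $s$. Let $O_s$ be the open set of values of $(z,\omega,J)$ at which

- these $2K+1$ functions are smaller in modulus than all other basic and angular functions, and
- the other functions and the determinant have the signs prescribed by $s$.

The sets $O_s$ are semialgebraic and pairwise disjoint.

For an entry $v'=T_s(v)$, we have $v'\ne v$, since one state arrives and the other departs. Join $(0,p_v)$ to $(0,p_{v'})$ by a semialgebraic $C^{r+1}$ plane arc in $t\ge0$, lying over the segment $[p_v,p_{v'}]$. Choose it so that its part in $t\le2$ consists of two segments parallel to the $t$-axis.

On a thin tube $U$ about this arc in $t>0$, take semialgebraic $C^r$ coordinates $(\tau,\nu)\in\Re\times\Re^4$ in which the arc is $\nu=0$. Near the two segments, take $\nu$ linear in $\zeta-p_v$ and $\zeta-p_{v'}$, respectively. On $O_s\times U$ we define
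$$H=M\,(E_s,\nu), \tag{3.3}$$
with an invertible matrix $M$ chosen as follows.

For $0<t<1$, formula (3.2) already has this form. Its matrix is a constant matrix times a positive diagonal matrix, which accounts for the guards that do not vanish. Deform the diagonal factor to the identity over $1\le t\le2$. Then join the two constant matrices by a piecewise polynomial $C^r$ path of invertible matrices, parametrized by $\tau$ and constant near its ends.

This requires their determinants to have the same sign. To ensure it, use two copies of every state, negating one component of (3.2) in the second copy. The direction of $t$ reverses along every connecting arc, so the required sign depends only on the entry and not on the points $p_v$. The two copies of $v$ are therefore joined bijectively to the two copies of $v'$. At the vertex concerned, (3.3) has full rank along the arc.

*Ends.* For a halting arrival, use (3.3) with an arc that leaves $(0,p_v)$ as before, turns in the $(t,\mu)$-plane, and crosses $\mu=0$ transversally. Attach a similar arc crossing $\mu=1$ to one copy of $v_0$, for the sign vectors with $\lambda_1=0$ and all slots parked. Only $z^{(0)}$ has such a sign vector. By Lemma 3.5, no retained entry leads to $v_0$ there. The point of this arc with $\mu=1$, together with $z^{(0)}$, is $w^{(0)}$.

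*Consistency.* Formulas for different sign vectors have disjoint domains. For a fixed $s$, injectivity and the distinction between arrival and departure imply that different entries and end arcs involve disjoint sets of states. Their tubes are disjoint, by the choice of the $\xi_v$. The only remaining overlaps are those where (3.3) was chosen to equal (3.2).

Thus $H$ is a well-defined semialgebraic $C^r$ map on an open set, independent of $f$ and $g$. The walk of Lemma 3.5 gives a compact regular arc from $w^{(0)}$ to $\mu=0$. This arc is open and closed in the zero set restricted to $0\le\mu\le1$, so it is $\Gamma_\omega$. Its last $x$-component is a KKT point, and transversality to $\mu=0$ gives the final assertion. □

**Corollary 3.1** *Let $\mathcal Y$ be $\mathbb T$ or $[-1,1]$, let $f,g$ be $C^\infty$, and suppose that* (B1) *and* (B2) *hold. For every $\varepsilon>0$ there is a nonempty open set of parameters, for almost all of which the homotopy ends at a point of $X$ within distance $\varepsilon$ of a KKT point of* (2.1). *If $f$ and $g$ are convex in $x$, that KKT point is a global minimizer.*

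*Proof* For the interval, replace $g(x,y)$ by $g(x,\cos y)$. This changes neither $X$ nor the active gradients.

Take $\omega$ near $\bar\omega$ with $q_0+\sum_ix_iq_i>0$ for $\|x\|\le R$ and all $y$. The end point is then feasible for (2.1). As $\omega\to\bar\omega$, every accumulation point of the end configurations satisfies (2.3) for the original data, with $\lambda_0=0$, nonnegative weights and active indices. By (B2), $\lambda_1>0$. The claim follows by compactness. □

**Remark 3.1** Finitely many constraints $g_i$, each on its own interval, can be placed on one circle. Put
$$g=-1+\sum_i\beta_i(y)\big(1+g_i(x,\kappa_i(y))\big),$$
where the smooth functions $0\le\beta_i\le1$ have disjoint supports. Here $\kappa_i$ maps the circle smoothly into the $i$th interval, and maps $\{\beta_i=1\}$ onto it. The feasible set and active gradients are unchanged.

## 4 Examples that limit pointwise homotopies

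Say that a homotopy *fails at accuracy* $\varepsilon$ if it does not end at distance less than $\varepsilon$ from a KKT point. The parameter $\omega$ may have any probability distribution. In particular, it may describe a perturbation as in (2.2).

The first example adapts the familiar argument that a narrow bump defeats global optimization from local information [18].

**Theorem 4.1** *Let $\mathcal Y\subset\Re^m$ be compact with nonempty interior, where $m\ge2$. For every pointwise homotopy and every distribution of $\omega$, there is a $C^\infty$ problem, convex in $x$, on which the homotopy fails at accuracy $1/4$ with probability at least $1/2$. It satisfies* (B1) *and* (B2) *with $\bar a=0$ and $R=2$.*

*Proof* Consider
$$\min\ x_1\quad\text{s.t.}\quad\|x\|^2-1+\beta(y)\le0\quad\forall\,y\in\mathcal Y.$$
For $\beta=0$ the only KKT point is $-e_1$. We may assume that the set $\Omega_0$ of parameters that succeed on this problem has probability greater than $1/2$.

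For $\omega\in\Omega_0$, the indices visited by $\Gamma_\omega$ form a finite union of compact $C^1$ curves, hence a compact null set. By Fubini's theorem, some interior point of $\mathcal Y$ is visited with probability zero. So there is a small ball about that point such that, with probability greater than $1/2$, we have $\omega\in\Omega_0$ and $\Gamma_\omega$ avoids the ball.

Choose $\beta\ge0$ supported in this ball, with maximum $3/4$. All those arcs remain in the zero set. Their end points are at distance greater than $1/4$ from the only KKT point, which is now $-e_1/2$. □

**Theorem 4.2** *Let $\mathcal Y$ be a circle or an interval. For every pointwise homotopy with at most $n$ index points there is $\varepsilon>0$ with the following property. For every distribution of $\omega$, the homotopy fails at accuracy $\varepsilon$ with probability at least $1/(2n+4)$ on some $C^\infty$ linear SIP problem. This problem satisfies* (B1) *and* (B2) *with $\bar a=(3,\dots,3)$ and $R=5n$.*

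*Proof* For $h=(h_0,\dots,h_n)$, consider
$$\min\ x_1+2\sum_{i=2}^nx_i\quad\text{s.t.}\quad\sum_{i=1}^nx_i\ge h_0,\qquad x_i\ge h_i\ \ (1\le i\le n),\qquad\sum_{i=1}^nx_i\le4n. \tag{4.1}$$
Write this as a SIP problem by Remark 3.1. The number $h_i$ then affects $g$ only on a closed arc $I_i$, and these arcs are disjoint.

Use bumps built from $e^{-1/t}$. All data are then definable in the real exponential field, which is o-minimal [20]. Hence the fibres of a definable family have a bounded number of connected components, and these can be numbered definably [5, Chap. 3].

Let $W$ be the set of $h$ with $h_1,\dots,h_n\in[0,1]$ and $h_0=h_1+\dots+h_n$. For $h\in W$, and for the shifts $h+\eta e_i$ with $0\le i\le n$ and $0<\eta\le1$, assumptions (B1) and (B2) hold. For all these parameters the only KKT point is given by
$$x^*(h)=\big(\max\{h_1,\ h_0-h_2-\dots-h_n\},\ h_2,\dots,h_n\big).$$
In particular,
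$$\|x^*(h+\eta e_i)-x^*(h)\|\ge\eta\qquad(h\in W,\ 0\le i\le n). \tag{4.2}$$

Let $Z_i$ be the part of the zero set, in $0\le\mu\le1$, where no index point lies in $I_i$. There are only $n$ index points, so the relatively open sets $Z_0,\dots,Z_n$ cover the zero set. The set $Z_i$ does not depend on $h_i$, and $Z_i\cap Z_j$ depends on neither $h_i$ nor $h_j$. Number their components definably, using only $\omega$ and the remaining coordinates of $h$.

Let $\chi_i$ record the number of components of $Z_i$, which of them contains $w^{(0)}$, if any, and which contains each component of each $Z_i\cap Z_j$. This is a definable function with finitely many values, independent of $h_i$. The tuple $\chi=(\chi_0,\dots,\chi_n)$ determines which numbered components are connected to $w^{(0)}$.

On a line parallel to a coordinate axis, each $\chi_j$ changes value a bounded number of times, uniformly in $\omega$. Also, forgetting $h_j$ maps $W$ linearly and injectively onto a bounded set of positive volume. The proportion of $h\in W$ with $\chi_j(h+\eta e_i)\ne\chi_j(h)$ is therefore $O(\eta)$, uniformly in $\omega$. Choose $\eta$ so small that, for every $\omega$, at least half of the points $h\in W$ satisfy
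$$\chi(h+\eta e_i)=\chi(h)\quad\text{for all } i.$$

Fix such an $h$, put $\varepsilon=\eta/2$, and suppose that the homotopy succeeds for $h$. Its end point lies in some $Z_i$. For $h+\eta e_i$, the set $Z_i$ and the tuple $\chi$ are unchanged. The same end point is therefore connected to $w^{(0)}$, and by (4.2) the homotopy fails for $h+\eta e_i$.

Thus, for every $\omega$ and at least half of the $h\in W$, the homotopy fails on one of the $n+2$ problems $h,h+\eta e_0,\dots,h+\eta e_n$. Averaging over $\omega$ gives one problem with failure probability at least $1/(2n+4)$. □

For one index variable, the least number of index points that gives the guarantee of Corollary 3.1 is therefore $n+1$ or $n+2$. We have not determined which.
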